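\documentclass{llncs}
\usepackage{amsmath,amssymb,url}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}

\title{Near-Optimal Dimension Reductions for $l_\alpha$ Clustering Using Stable Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
{\em Stable random projections} compress high-dimensional data so that pairwise $l_\alpha$ distances can still be estimated. Clustering needs more: in $l_1$, even the exact pairwise distances do not determine the cost of a cluster.

This study introduces the \textbf{\em parallelogram} estimator. For $0<\alpha<2$, it is exactly unbiased for every statistic that sums an even, $\alpha$-homogeneous, H\"older function over the coordinates of the data. With it we prove that $\epsilon^{-\gamma}\,\mathrm{polylog}(1/\epsilon)\log K$ stable projections determine, within a factor $1\pm\epsilon$, the costs of {\em all} partitions of the data into $K$ clusters. The bound does not depend on the number of points or on the dimension. Here $\gamma=2$ if $1<\alpha<2$, and $\gamma=3$ if $\alpha\le1$.

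We also prove that {\em every} data-independent linear sketch needs $\Omega(\epsilon^{-\gamma}\log K)$ projections merely to find a $(1+\epsilon)$-optimal partition. Thus $K$-median clustering in $l_1$ needs only $\log K$ dimensions, as in Euclidean space, but the dependence on the accuracy is cubic rather than quadratic.
\end{abstract}

\section{Introduction}

Stable random projections \cite{Indyk} are a standard way to sketch $l_\alpha$ distances. Li \cite{Li} gave an estimator for them which is cheap to evaluate and has explicit exponential tail bounds, and asked how the guarantees of learning algorithms change when they work from such estimates. We determine, up to factors of $\log(1/\epsilon)$, how many projections are needed for center-based clustering.

\subsection{Clustering Costs in Machine Learning}

Let $u_1,\dots,u_n$ be the rows of a data matrix $\mathbf A\in\mathbb R^{n\times D}$. As in \cite{Li}, the $l_\alpha$ distance means $d(u,v)=\sum_{i=1}^D|u_i-v_i|^\alpha$. For a collection $C$ of points, and a partition $\cP$ of the data, define
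\begin{align}\notag
\cost(C)=\min_{c\in\mathbb R^D}\sum_{u\in C}d(u,c),\qquad \cost(\cP)=\sum_{C\in\cP}\cost(C).
\end{align}
A {\em $K$-partition} has at most $K$ parts, and $\OPT$ is the smallest cost of a $K$-partition. The case $\alpha=2$ is $K$-means. The case $\alpha=1$ is $K$-median in $l_1$.

When $\alpha=2$, Makarychev, Makarychev and Razenshteyn \cite{MMR} showed that $O(\epsilon^{-2}\log(K/\epsilon))$ normal projections preserve the cost of every $K$-partition. To our knowledge, no such bound free of $n$ and $D$ was known for any $\alpha<2$. In $l_1$, reducing the dimension by an embedding is impossible: constant distortion can require $n^{\Omega(1)}$ coordinates \cite{BC}.

\subsection{Stable Random Projections}

Let $\mathbf R\in\mathbb R^{D\times k}$ have columns $r_1,\dots,r_k$ and i.i.d.\ entries from $S(\alpha,1)$, the law with characteristic function $\exp(-|t|^\alpha)$. Only the sketch $\mathbf B=\mathbf{AR}$ is stored. Being linear, it can be maintained while the entries of $\mathbf A$ are updated in a stream.

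We will use two standard facts. The variable $\langle r_j,u-v\rangle$ is distributed as $d(u,v)^{1/\alpha}x$ with $x\sim S(\alpha,1)$, and
\begin{align}\label{eqn_tail}
\PR(|x|^\alpha>t)\lesssim 1/t\qquad(t>0).
\end{align}
Throughout, $\alpha$ is fixed, and $\lesssim$, $O(\cdot)$, $\Omega(\cdot)$ hide constants that depend only on $\alpha$.

\section{The Statistical Estimation Problem}

We want to estimate $\cost(C)$ from the rows of $\mathbf B$ that belong to $C$, subject to three requirements:
\begin{itemize}
\item The error is small for all $K$-partitions at once, since a clustering algorithm chooses its partition after seeing $\mathbf B$.
\item The number of projections does not grow with $n$ or $D$.
\item The dependence on $K$ and $\epsilon$ is as small as possible.
\end{itemize}

\subsection{The Limits of Previous Estimators}

The {\em median} \cite{Indyk}, {\em geometric mean} \cite{LiSODA}, {\em fractional power} \cite{LiHastie} and {\em optimal quantile} \cite{Li} estimators all recover the distance between two points. For $\alpha=2$, the cost of a cluster is a function of these distances. In general it is not. Take $\alpha\le1$, and compare the four unit vectors of $\mathbb R^4$ with
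\begin{align}\notag
(0,0,0),\quad(1,1,0),\quad(1,0,1),\quad(0,1,1).
\end{align}
All pairwise distances equal $2$ in both sets, but the costs are $4$ and $6$. Moreover, the optimal center is a nonlinear function of the data, so we cannot form its sketch from $\mathbf B$.

\subsection{The Issue of Uniformity}

There are about $K^n$ partitions, so the Bonferroni bound would make $k$ linear in $n$. The Euclidean proof \cite{MMR} avoids this by controlling pairwise distances and applying Kirszbraun's extension theorem. The example above closes that route.

\subsection{Our Results}

\begin{enumerate}
\item The failure of the parallelogram law for two stable projections gives an unbiased estimator for a large class of statistics of many points (Theorem \ref{thm_identity}).
\item With this estimator, stable projections preserve the costs of all $K$-partitions (Theorem \ref{thm_upper}).
\item No linear sketch does substantially better, even for the easier task of finding one good partition (Theorem \ref{thm_lower}).
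\end{enumerate}
For a constant failure probability, the bounds on $k$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
 & Stable projections & Any linear sketch\\\hline
$0<\alpha\le1$ & $O\big(\epsilon^{-3}\log^2(1/\epsilon)\log(K/\epsilon)\big)$ & $\Omega(\epsilon^{-3}\log K)$\\
$1<\alpha<2$ & $O\big(\epsilon^{-2}\log^4(1/\epsilon)\log(K/\epsilon)\big)$ & $\Omega(\epsilon^{-2}\log K)$
\end{tabular}
\end{center}

\section{The Parallelogram Estimator}

In this section $0<\alpha<2$. Call $f:\mathbb R^m\to\mathbb R$ {\em admissible} if $f(ty)=|t|^\alpha f(y)$ for all real $t$, and there are $\eta>0$ and $c_f$ such that
\begin{align}\label{eqn_holder}
|f(y+z)-f(y)|\le c_f\|y\|_2^{\alpha-\eta}\|z\|_2^{\eta}\qquad\text{whenever }0<\|z\|_2\le\|y\|_2 .
\end{align}
Define
\begin{align}\notag
Q_f(y,z)=f(y)+f(z)-\frac{f(y+z)+f(y-z)}2,\qquad
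\lambda_\alpha=\frac{4\log2}{\pi}\,\Gamma(\alpha)\sin\frac{\pi\alpha}2 .
\end{align}

\begin{theorem}\label{thm_identity}
Let $S\in\mathbb R^{m\times D}$ have columns $a_1,\dots,a_D$, and let $Y=Sr_1$, $Z=Sr_2$. For every admissible $f$, the variable $Q_f(Y,Z)$ is integrable and
\begin{align}\notag
\E\,Q_f(Y,Z)=\lambda_\alpha\sum_{i=1}^Df(a_i).
\end{align}
\textbf{Proof:} See Appendix \ref{app_identity}. $\Box$
\end{theorem}

Since $f(Y\pm Z)$ is distributed as $2f(Y)$, one might expect the mean to be zero. But the four terms are not separately integrable, and what survives their cancellation is the constant in their tails. The following consequence illustrates the scope of the identity.

\begin{corollary}\label{cor_norm}
Let $\alpha=1$, let $\|\cdot\|$ be any norm on $\mathbb R^n$, and let $0<\epsilon,\delta\le1/2$. The sum of the norms of the columns of $\mathbf A$ can be estimated from $\mathbf B$ within a factor $1\pm\epsilon$, with probability $1-\delta$, using $k=O(\epsilon^{-2}\log^2(n/\epsilon)\log(1/\delta))$.

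\textbf{Proof:} See Appendix \ref{app_norm}. $\Box$
\end{corollary}

\subsection{From a Cluster to Short Tuples}

For $y\in\mathbb R^m$, and for even $m$ with $y',y''$ the first and second halves of $y$, put
\begin{align}\notag
\phi(y)=\min_{c\in\mathbb R}\frac1m\sum_{l=1}^m|y_l-c|^\alpha,\qquad
\psi(y)=\phi(y)-\frac{\phi(y')+\phi(y'')}2 .
\end{align}
Then $0\le\psi\le\phi$, and $\psi$ is the price of making the two halves share a center. For $\sigma\in\{\pm1\}^{m/2}$, let $y^\sigma$ be $y$ with entries $l$ and $l+m/2$ swapped whenever $\sigma_l=-1$. Write $\E_\sigma$ for the average over $\sigma$, and set
\begin{align}\notag
\beta=1/2\ \text{ if }\alpha\le1,\qquad\beta=1\ \text{ if }\alpha>1.
\end{align}

\begin{lemma}\label{lem_psi}
Let $m$ be even and $y,z\in\mathbb R^m$.
\begin{enumerate}
\item[(a)] If $\frac1m\sum_l|y_l-z_l|^\alpha\le p$, then $|\sqrt{\phi(y)}-\sqrt{\phi(z)}|\le\sqrt p$ and
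$|\psi(y)-\psi(z)|\le4\sqrt{p\,\phi(z)}+2p$. In particular, $\psi$ is admissible.
\item[(b)] $Q_\phi(y,z)\ge0$ and $|Q_\psi(y,z)|\le2\min\{\phi(y),\phi(z)\}$.
\item[(c)] $\E_\sigma\psi(y^\sigma)\lesssim m^{-\beta}\phi(y)$.
\end{enumerate}
\textbf{Proof:} See Appendix \ref{app_psi}. $\Box$
\end{lemma}

View an $m$-tuple $S$ of points as an $m\times D$ matrix with columns $a_i$, and let
\begin{align}\notag
\kappa(S)=\sum_i\phi(a_i)=\frac{\cost(S)}m,\qquad\Delta(S)=\sum_i\psi(a_i).
\end{align}
We write $S\sim C^m$ for $m$ independent uniform draws from $C$.

\begin{lemma}\label{lem_telescope}
For every cluster $C$ and every power of two $M\ge2$,
\begin{align}\notag
0\le\cost(C)-|C|\sum_{m=2,4,8,\dots,M}\E_{S\sim C^m}\Delta(S)\lesssim M^{-\beta}\cost(C).
\end{align}
\end{lemma}
\textbf{Proof:} Let $U_m=|C|\,\E_{S\sim C^m}\kappa(S)$. Then $U_1=0$, and using the optimal center of $C$ shows $U_m\le\cost(C)$. Also $\kappa(S)$ is at least $\cost(C)$ times the smallest relative frequency in $S$ of a point of $C$, so $U_m\to\cost(C)$. Finally, $U_m-U_{m/2}=|C|\,\E\Delta(S)\ge0$. The law of $S$ is invariant under swaps, so Lemma \ref{lem_psi}(c) bounds this difference by $O(m^{-\beta})U_m$. Sum over the powers of two above $M$. $\Box$

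\subsection{The Error of One Block}

If $S$ consists of data points, the vectors $Sr_j$ can be read from $\mathbf B$. A {\em block} of $2h$ projections gives the estimate
\begin{align}\label{eqn_block}
\bar X(S)=\frac1{h\lambda_\alpha}\sum_{j=1}^hQ_\psi(Sr_{2j-1},Sr_{2j}),
\end{align}
which is unbiased for $\Delta(S)$ by Theorem \ref{thm_identity}. Let $e(S)=\E|\bar X(S)-\Delta(S)|$.

\begin{lemma}\label{lem_block}
For every $m$-tuple $S$ of points of $\mathbb R^D$, with $m$ even,
\begin{align}\notag
e(S)\lesssim m\,\kappa(S),\qquad
\E_\sigma\,e(S^\sigma)\lesssim\frac{\log(mh)}{\sqrt{m^\beta h}}\;\kappa(S).
\end{align}
\textbf{Proof:} See Appendix \ref{app_block}. $\Box$
\end{lemma}

\subsection{Error Bounds for All Partitions}

Long tuples are more numerous, so they need a higher confidence level. Lemma \ref{lem_block} shows that they are also easier to estimate. Our estimator balances the two effects.

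Let $L=4\lceil9\log(Kk/\delta)\rceil$. Let $M$ be a power of two of order $\epsilon^{-1/\beta}$, large enough that the error in Lemma \ref{lem_telescope} is at most $\frac\epsilon2\cost(C)$. For each $m=2,4,\dots,M$, form $mL$ disjoint blocks of $2h$ projections, where $h=\lfloor k/(2mL)\rfloor$. The same $k$ projections are reused for every $m$. For an $m$-tuple $S$, let $\hat\Delta(S)$ be the median of the $mL$ block estimates (\ref{eqn_block}). Define
\begin{align}\label{eqn_estimator}
\widehat{\cost}(C)=|C|\sum_{m=2,4,8,\dots,M}\E_{S\sim C^m}\hat\Delta(S).
\end{align}
This is a function of the rows of $\mathbf B$ in $C$ only. It does not use $\mathbf R$.

\begin{theorem}\label{thm_upper}
Let $0<\alpha<2$, $K\ge2$ and $0<\epsilon,\delta\le1/2$. There is a constant $G_\alpha$, depending only on $\alpha$, for which the following holds. If
\begin{align}\notag
k\ge G_\alpha\log\frac K{\epsilon\delta}\times
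\begin{cases}\epsilon^{-3}\log^2(1/\epsilon),&0<\alpha\le1,\\
\epsilon^{-2}\log^4(1/\epsilon),&1<\alpha<2,\end{cases}
\end{align}
then for every $\mathbf A$, with probability at least $1-\delta$, all $K$-partitions $\cP$ satisfy
\begin{align}\notag
\sum_{C\in\cP}\left|\widehat{\cost}(C)-\cost(C)\right|\le\epsilon\,\cost(\cP).
\end{align}
\textbf{Proof:} See Appendix \ref{app_upper}. $\Box$
\end{theorem}

In particular, a partition which minimizes the estimated cost has true cost at most $\frac{1+\epsilon}{1-\epsilon}\OPT$.

\subsection{Computational Cost}

The averages in (\ref{eqn_estimator}) need not be computed exactly. Replace each by an average over $\lceil|C|/\epsilon^2\rceil$ independent tuples. Since $0\le\Delta(S)\le\cost(C)$, the same sampling applied to the true values $\Delta(S)$ has total variance at most $\epsilon^2\cost(C)^2$. Appendix \ref{app_upper} bounds the averages of the {\em absolute} errors $|\hat\Delta-\Delta|$. Hence, on the good event of that proof, the sampled estimator has expected absolute error at most $2\epsilon\,\cost(\cP)$ for each $\cP$.

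For $\alpha=1$, evaluating $\phi$ amounts to selecting a median, so a partition is evaluated in $O(nk/\epsilon^4)$ operations. For other $\alpha$, it is a one-dimensional minimization.

\section{Lower Bounds}

The exponent $3$ in Theorem \ref{thm_upper} is forced by the problem itself.

\begin{theorem}\label{thm_lower}
Let $0<\alpha\le2$, with $\gamma=3$ if $\alpha\le1$ and $\gamma=2$ otherwise. There are $c,\epsilon_0>0$ such that, for all $K\ge2$ and $0<\epsilon\le\epsilon_0$, some $n$ and $D$ have the following property. Let $\mathbf R\in\mathbb R^{D\times k}$ have any distribution. Suppose that for every $\mathbf A\in\mathbb R^{n\times D}$, a procedure given $(\mathbf R,\mathbf{AR})$ returns, with probability at least $2/3$, a $K$-partition of cost at most $(1+\epsilon)\OPT$. Then $k\ge c\,\epsilon^{-\gamma}\log K$.

\textbf{Proof:} See Appendix \ref{app_lower}. $\Box$
\end{theorem}

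The extra factor $1/\epsilon$ comes from near ties. When $\alpha\le1$, the center of $\pm1$ data is a majority vote, and a point with an $\epsilon$ fraction of the weight can decide close votes. So light a point may be $1/\epsilon$ times farther from the center than the others without changing the order of the cost. That extra distance acts as noise in the sketch, and hides how the point votes.

\section{The Related Work}

For $\alpha=2$, Cohen et al.\ \cite{CEMMP} obtained a $(9+\epsilon)$-approximation from $O(\epsilon^{-2}\log K)$ projections. The factor was reduced to $1+\epsilon$ in \cite{MMR}, and independently, with a $\log\log n$ term, in \cite{BBCGS}. Like these papers, we compare an arbitrary partition with an optimal one. Our weights on the data points resemble the sensitivities used for coresets \cite{FL}. Uniform sampling for the $l_1$ median is studied in \cite{CK}.

The closest work for $\alpha<2$ is by Charikar and Waingarten \cite{CW}, who consider the same objective for $1\le\alpha\le2$. Their sketches, of size $\mathrm{poly}(\log(nD),K,1/\epsilon)$, estimate the optimal cost. They compress the number of points as well, and do not retain the partition. We keep one short row per point and recover all costs, with a row length that is logarithmic in $K$ and free of $n$ and $D$.

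Sums of general norms can be sketched by precision sampling \cite{AKO}, with an overhead polynomial in $1/\epsilon$ and $\log D$. Pettie and Wang \cite{PW} estimate $\sum_if(a_i)$ when $f$ is the characteristic exponent of a L\'evy process, with a sketch built for that $f$. In Theorem \ref{thm_identity} the sketch does not depend on $f$. In statistical terms, that theorem estimates an integral against the spectral measure of a stable vector; see \cite{NPM} for earlier estimators of this measure. Expressing a tail constant as the mean of a difference of non-integrable terms is an idea from implicit renewal theory \cite{Goldie,JO}. We have not seen it used for sketching.

The telescoping sum of Lemma \ref{lem_telescope} is the antithetic multilevel Monte Carlo method \cite{Giles,BG}. A different telescoping is applied to max-stable sketches in \cite{WXZ}. The median of means is classical \cite{AMS}, and applying a robust mean to each link of a chain appears in \cite{BM}.

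\section{Conclusion}

For $\alpha<2$, a stable sketch contains much more than the pairwise distances, and the parallelogram estimator extracts this information without bias. As a result, ordinary stable random projections are optimal among linear sketches for $l_\alpha$ clustering, exactly in the order of $K$ and up to logarithmic factors in $1/\epsilon$. The required accuracy changes from $\epsilon^{-2}$ to $\epsilon^{-3}$ at $\alpha=1$.

We have not removed the factors of $\log(1/\epsilon)$, and our constants are not uniform in $\alpha$. We also leave open the corresponding bounds for objectives that sum other powers of the distance.

\appendix

\section{Proof of Theorem \ref{thm_identity}}\label{app_identity}

Write $\|\cdot\|$ for the Euclidean norm. We may decrease $\eta$, so assume $\eta\le\alpha/2<1$. Taking $z=-y$ in (\ref{eqn_holder}) gives $|f(y)|\le c_f\|y\|^\alpha$. Let $\chi(t)=\min\{1,(2-t)_+\}$ and $f_T(y)=f(y)\chi(\|y\|/T)$.

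Suppose $0<\|z\|\le\|y\|$. The difference $|\chi(\|y\pm z\|/T)-\chi(\|y\|/T)|$ is at most $\min\{1,\|z\|/T\}$, and it vanishes unless $\|z\|\ge\|y\|/2$ or $T\ge\|y\|/4$. So it is at most $4\|z\|/\|y\|$. Together with (\ref{eqn_holder}) and the symmetry of $Q_{f_T}$, this gives
\begin{align}\notag
|Q_{f_T}(y,z)|\lesssim c_f\left(\|y\|^{\alpha-\eta}\|z\|^\eta+\|z\|^{\alpha-\eta}\|y\|^\eta\right)\qquad\text{for all }y,z,T.
\end{align}
The vectors $Y,Z$ are independent and have moments of all positive orders below $\alpha$. By dominated convergence, $Q_f(Y,Z)$ is integrable and its mean is the limit of $\E\,Q_{f_T}(Y,Z)$ as $T\to\infty$.

The function $f_T$ is bounded, and $Y\pm Z$ is distributed as $2^{1/\alpha}Y$. Hence
\begin{align}\notag
\E\,Q_{f_T}(Y,Z)=2\,\E f_T(Y)-\E f_T(2^{1/\alpha}Y)=2T^\alpha\,\E\,g(Y/T),
\end{align}
where $g(y)=f(y)\left[\chi(\|y\|)-\chi(2^{1/\alpha}\|y\|)\right]$ is even, bounded, continuous, and zero near the origin.

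For such a function, and a L\'evy process $X_s$ with L\'evy measure $\nu$, one has $s^{-1}\E g(X_s)\to\int g\,d\nu$ as $s\to0$ \cite[Corollary 8.9]{Sato}. Apply this to the process with $X_1\sim Y$, at $s=T^{-\alpha}$, where $X_s\sim Y/T$. The L\'evy measure of $S(\alpha,1)$ is $\frac12\alpha c_\alpha|t|^{-1-\alpha}dt$ with $c_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$, and $\nu$ is the sum of its images under the maps $t\mapsto ta_i$, $a_i\ne0$. Therefore
\begin{align}\notag
\E\,Q_f(Y,Z)=2\alpha c_\alpha\sum_{i:\,a_i\neq0}f(a_i)\int_0^\infty\frac{\chi(t\|a_i\|)-\chi(2^{1/\alpha}t\|a_i\|)}t\,dt .
\end{align}
Each integral equals $(\log2)/\alpha$ by Frullani's formula, and $2c_\alpha\log2=\lambda_\alpha$.

\section{Proof of Corollary \ref{cor_norm}}\label{app_norm}

Let $a_i$ be the columns of $\mathbf A$, let $\omega_i=\|a_i\|$, and normalize $\sum\omega_i=1$. Fix $x\ge1$. Split $Y=\sum_ir_{1,i}a_i$ as $Y_1+Y_2+Y_3$, according to whether $|r_{1,i}|\omega_i$ lies in $[0,1/n]$, $(1/n,x]$ or $(x,\infty)$.

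For $\omega_i>0$, the density of $|r_{1,i}|\omega_i$ at $t$ is at most $\omega_i/t^2$. So $\E\|Y_2\|\le\log(nx)$ and $\PR(Y_3\ne0)\le1/x$. By John's theorem the norm is within a factor $\sqrt n$ of a Euclidean norm, so $\E\|Y_1\|^2\le n\sum_i\omega_i/n=1$. Hence $\E\min\{\|Y\|,x\}\le2+\log(nx)$.

For $f=\|\cdot\|$, the variable $Q=Q_f(Y,Z)$ satisfies $0\le Q\le\min\{\|Y\|,\|Z\|\}$. By independence, $\E\min\{Q,h\}^2\le(2+\log(nh))^2$ and $\PR(Q>x)\le(2+\log(nx))^2/x^2$. Thus the mean of $h$ copies of $Q/\lambda_1$ has expected absolute error
\begin{align}\notag
O\left(\log(2nh)/\sqrt h+\log^2(2nh)/h\right).
\end{align}
This is at most $\epsilon/4$ for some $h=O(\epsilon^{-2}\log^2(n/\epsilon))$. Take the median of $O(\log(1/\delta))$ such means.

\section{Proof of Lemma \ref{lem_psi}}\label{app_psi}

\textbf{(a)} The first inequality follows from the subadditivity of $|t|^{\alpha/2}$ and the triangle inequality in $l_2$. It gives $|\phi(y)-\phi(z)|\le2\sqrt{p\phi(z)}+p$. Apply this also to the two halves, whose perturbations satisfy $p'+p''\le2p$. Since $\phi(z')+\phi(z'')\le2\phi(z)$, the Cauchy--Schwarz inequality bounds the average of their errors by $2\sqrt{p\phi(z)}+p$. Admissibility follows with $\eta=\alpha/2$.

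\smallskip\noindent
\textbf{(b)} For real $s,t$,
\begin{align}\notag
\tfrac12|s+t|^\alpha+\tfrac12|s-t|^\alpha\le(s^2+t^2)^{\alpha/2}\le|s|^\alpha+|t|^\alpha .
\end{align}
Center $y\pm z$ at the sum and the difference of the optimal centers of $y$ and $z$. This gives $Q_\phi\ge0$.

If $\alpha\le1$, then $\phi$ is subadditive and $\phi(y\pm z)\ge\phi(y)-\phi(z)$. If $\alpha>1$, then $\phi$ is convex and $\phi(y+z)+\phi(y-z)\ge2\phi(y)$. In both cases $Q_\phi(y,z)\le2\phi(z)$. The average of $Q_\phi$ over the two halves therefore also lies in $[0,2\phi(z)]$. So $|Q_\psi(y,z)|\le2\phi(z)$, and $Q_\psi$ is symmetric in $y,z$.

\smallskip\noindent
\textbf{(c)} If $\phi(y)=0$ there is nothing to prove. Otherwise, translate and scale so that $F(c)=\frac1m\sum_l|y_l-c|^\alpha$ has its minimum $F(0)=1$. Let $F_\sigma(c)$ be the corresponding average over the first half of $y^\sigma$. Then $F_\sigma(0)\le2$, and
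\begin{align}\notag
\xi(c):=F_\sigma(c)-F(c)=\frac1m\sum_{l\le m/2}\sigma_l\left(|y_l-c|^\alpha-|y_{l+m/2}-c|^\alpha\right).
\end{align}
Let $c_\sigma$ minimize $F_\sigma$. By symmetry between the halves,
\begin{align}\notag
\E_\sigma\psi(y^\sigma)=\E_\sigma\left[F_\sigma(0)-F_\sigma(c_\sigma)\right].
\end{align}

Suppose $\alpha\le1$. Then $|c_\sigma|^\alpha\le F_\sigma(0)+F_\sigma(c_\sigma)\le4$. Since $F(0)\le F(c_\sigma)$, the bracket is at most $\sup_{|c|^\alpha\le4}[\xi(0)-\xi(c)]$. The increment $\xi(c)-\xi(c')$ is a Rademacher sum with variance at most $2|c-c'|^{2\alpha}/m$. In the metric $|c-c'|^\alpha$, the interval has covering numbers $O(t^{-1/\alpha})$ at radius $t\le 8$. Dudley's entropy bound gives $O(m^{-1/2})$ for the expected supremum.

Suppose $\alpha>1$. Since $F'(0)=0$ and $2\alpha-2\le\alpha$,
\begin{align}\notag
\E_\sigma F_\sigma'(0)^2=\E_\sigma\xi'(0)^2\le\frac{2\alpha^2}{m^2}\sum_l|y_l|^{2\alpha-2}\le\frac{2\alpha^2}m .
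\end{align}
Between $0$ and $c_\sigma$ we have $F_\sigma\le2$. The derivative $F'_\sigma$ is absolutely continuous, and on this interval Jensen's inequality gives, almost everywhere,
\begin{align}\notag
F_\sigma''\ge\alpha(\alpha-1)F_\sigma^{(\alpha-2)/\alpha}\ge\alpha(\alpha-1)/2 .
\end{align}
Hence the bracket is at most $F'_\sigma(0)^2/(\alpha(\alpha-1))$, whose mean is $O(1/m)$.

\section{Proof of Lemma \ref{lem_block}}\label{app_block}

Let $S=(v_1,\dots,v_m)$ have optimal center $c$, and write $\kappa=\kappa(S)$. Put $\omega_l=d(v_l,c)/m$ and $W_l=|\langle r_1,v_l-c\rangle|^\alpha/d(v_l,c)$, with $0/0=0$. Let $W=\max_lW_l$. Then $\sum\omega_l=\kappa$, and (\ref{eqn_tail}) gives
\begin{align}\label{eqn_W}
\phi(Sr_1)\le\sum_l\omega_lW_l\le\kappa W,\qquad\PR(W>x)\lesssim m/x .
\end{align}
Define $W'$ in the same way from $r_2$, and let $X_\sigma=Q_\psi(S^\sigma r_1,S^\sigma r_2)/\lambda_\alpha$. By Lemma \ref{lem_psi}(b), $|X_\sigma|\lesssim\kappa\sqrt{WW'}$. Since $\E\sqrt W\lesssim\sqrt m$, the first claim follows.

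Let $\Lambda=m^4h$ and $\mathcal A=\{W\le\Lambda,\ W'\le\Lambda\}$. Splitting each summand of (\ref{eqn_block}) according to its own copy of this event,
\begin{align}\label{eqn_split}
e(S^\sigma)\le\sqrt{\E[X_\sigma^21_{\mathcal A}]/h}+2\,\E\left[|X_\sigma|1_{\mathcal A^c}\right].
\end{align}
By (\ref{eqn_W}), $\E[\sqrt W1_{W>\Lambda}]\lesssim m/\sqrt\Lambda$. So the last term is $O(\kappa m^{3/2}/\sqrt\Lambda)=O(\kappa/\sqrt{mh})$.

For fixed $y,z$, apply Lemma \ref{lem_psi}(c) to each of the four terms of $Q_\psi$, and use $Q_\phi\ge0$. This gives $\E_\sigma|Q_\psi(y^\sigma,z^\sigma)|\lesssim m^{-\beta}\max\{\phi(y),\phi(z)\}$. Multiplying by the bound in Lemma \ref{lem_psi}(b),
\begin{align}\notag
\E_\sigma Q_\psi(y^\sigma,z^\sigma)^2\lesssim m^{-\beta}\phi(y)\phi(z).
\end{align}
Also $\E[\phi(Sr_1)1_{W\le\Lambda}]\le\sum_l\omega_l\E[W_l1_{W_l\le\Lambda}]\lesssim\kappa\log\Lambda$. As $r_1,r_2$ are independent,
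$\E_\sigma\E[X_\sigma^21_{\mathcal A}]\lesssim m^{-\beta}\kappa^2\log^2\Lambda$. Average (\ref{eqn_split}) over $\sigma$ and use the concavity of the square root.

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

Let $q=k/L$. By taking $G_\alpha$ large, we may assume that $q$ exceeds any fixed multiple of $\epsilon^{-3}\log^2(1/\epsilon)$ if $\alpha\le1$, and of $\epsilon^{-2}\log^4(1/\epsilon)$ if $\alpha>1$. In particular $q\ge2M$, so every level has $h\ge q/(4m)$ and $m\le k$. Put
\begin{align}\notag
\theta=\left(\frac\delta{Kk}\right)^{12},\qquad\text{so that }e^{-L}\le\theta^3 .
\end{align}

Fix an optimal $K$-partition and its centers. Let $c(u)$ be the center serving $u$, and $\rho_u=d(u,c(u))$, so that $\sum_u\rho_u=\OPT$. Let $\mathcal X$ consist of the data points and these centers, all treated as distinct labeled objects. Give each center weight $w=1$, and each data point weight $w(u)=\rho_u/(\theta\,\OPT)$. Throughout, $0/0=0$. For $V\in\mathcal X^m$, let $w(V)$ be the product of the weights of its entries. Then
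\begin{align}\label{eqn_weights}
\sum_{V\in\mathcal X^m}w(V)\le(K+1/\theta)^m\le(2/\theta)^m .
\end{align}

\subsubsection{Step 1: Two Events That Do Not Depend on the Partition.}
Fix a level $m$, let $b=mL$, and let $V\in\mathcal X^m$. For each block $t$, with block estimate $\bar X_t$, put
\begin{align}\notag
\zeta_t(V)=\max\left\{\frac{|\bar X_t(V)-\Delta(V)|}{e(V)},\ \max_{j\in\text{block }t}\frac{\phi(Vr_j)}{mk\,\kappa(V)}\right\}.
\end{align}
These $b$ variables are independent. By Markov's inequality and (\ref{eqn_W}), $\PR(\zeta_t>x)\le c_1/x$ for a constant $c_1\ge1$. Let $\zeta(V)$ be the $(b/4)$th largest of them, and $x_0=16\exp(4)c_1$. Then
\begin{align}\notag
\PR(\zeta(V)>x)\le2^b(c_1/x)^{b/4}=\exp(-b)\,(x_0/x)^{b/4}.
\end{align}
So $\zeta^+(V)=\zeta(V)1_{\zeta(V)>x_0}$ has mean at most $2x_0\theta^{3m}$. By (\ref{eqn_weights}), the sum below has mean $O(\theta^4)$. Hence, with probability at least $1-\delta/2$,
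\begin{align}\label{eqn_event1}
\sum_m\sum_{V\in\mathcal X^m}w(V)\,\zeta^+(V)\le\theta .
\end{align}
On this event, $\zeta^+(V)=0$ whenever $V$ consists of centers only.

For a data point $u$, consider the $k$ numbers $|\langle r_j,u-c(u)\rangle|^\alpha/\rho_u$. Call the indices of the two largest {\em exceptional} for $u$. Let $H_u$ be the maximum of $1$ and the third largest. By (\ref{eqn_tail}), $\PR(H_u>x)\lesssim(k/x)^3$, so $\E H_u^2\lesssim k^2$. With probability at least $1-\delta/2$,
\begin{align}\label{eqn_event2}
\sum_u\rho_uH_u^2\lesssim k^2\,\OPT/\delta .
\end{align}
From now on, fix $\mathbf R$ satisfying (\ref{eqn_event1}) and (\ref{eqn_event2}), any $K$-partition $\cP$, and a level $m$.

\subsubsection{Step 2: Moving Points to Their Centers.}
For $C\in\cP$ and $S\in C^m$, let
\begin{align}\notag
s=\kappa(S)+\OPT/|C| .
\end{align}
Obtain $\tilde S\in\mathcal X^m$ from $S$ by replacing every entry $u$ with $\rho_u\le\theta s$ by $c(u)$. This rule commutes with permutations of the entries. Let $p=\frac1m\sum\rho_uH_u$, summed over the replaced entries. Summing Lemma \ref{lem_psi}(a) over the coordinates gives
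\begin{align}\label{eqn_move}
\kappa(\tilde S)\le2\kappa(S)+2\theta s\le4s,\qquad
|\Delta(S)-\Delta(\tilde S)|\le4\sqrt{p\,\kappa(\tilde S)}+2p .
\end{align}

Write $\zeta=\zeta(\tilde S)$. Fewer than $b/4$ blocks have $\zeta_t(\tilde S)>\zeta$. At most $2m\le b/4$ blocks contain an index that is exceptional for an entry of $S$. Consider any other block $t$. For each $j$ in it,
\begin{align}\notag
\frac1m\sum_l\left|(Sr_j-\tilde Sr_j)_l\right|^\alpha\le p,\qquad\phi(\tilde Sr_j)\le mk\,\zeta\,\kappa(\tilde S).
\end{align}
The same bounds, multiplied by $4$, hold for $r_j\pm r_{j'}$ with $j,j'$ in the block. By Lemma \ref{lem_psi}(a),
\begin{align}\notag
|\bar X_t(S)-\bar X_t(\tilde S)|\lesssim\sqrt{p\,mk\,\zeta\,\kappa(\tilde S)}+p\lesssim\zeta\,\kappa(\tilde S)/k+k^3p .
\end{align}
Also $|\bar X_t(\tilde S)-\Delta(\tilde S)|\le\zeta\,e(\tilde S)$. These blocks are a strict majority, so the resulting bound on $|\bar X_t(S)-\Delta(S)|$ holds for the median too. Using (\ref{eqn_move}), $\zeta\le x_0+\zeta^+(\tilde S)$ and $e(\tilde S)\lesssim m\kappa(\tilde S)$, we obtain
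\begin{align}\label{eqn_four}
|\hat\Delta(S)-\Delta(S)|\lesssim e(\tilde S)+\frac{\kappa(\tilde S)}k+k^3p+m\,\zeta^+(\tilde S)\,\kappa(\tilde S).
\end{align}

\subsubsection{Step 3: Averaging.}
Write $[\![F]\!]=\sum_{C\in\cP}|C|\,\E_{S\sim C^m}F$. Since $\OPT\le\cost(\cP)$ and $[\![\kappa(S)]\!]\le\cost(\cP)$, we have $[\![s]\!]\le2K\cost(\cP)$. By (\ref{eqn_move}), $[\![\kappa(\tilde S)]\!]\le3\,\cost(\cP)$. This handles the second term of (\ref{eqn_four}).

For the first term, the law of $\tilde S$ is invariant under swaps. Lemma \ref{lem_block} gives
\begin{align}\notag
[\![e(\tilde S)]\!]\lesssim m^{(1-\beta)/2}\,\frac{\log q}{\sqrt q}\;\cost(\cP).
\end{align}

For the third term, use $H_u\le\theta^{-1/2}+\theta^{1/2}H_u^2$, and $\rho_u\le\theta s$ for replaced entries. By (\ref{eqn_event2}),
\begin{align}\notag
[\![k^3p]\!]\le k^3\sqrt\theta\,\Big([\![s]\!]+\sum_u\rho_uH_u^2\Big)\lesssim\frac{\cost(\cP)}k .
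\end{align}

For the fourth term, fix $C$ and a possible value $V$ of $\tilde S$ with $\zeta^+(V)>0$. Then $V$ has $j\ge1$ entries which are data points, and $\PR_{S\sim C^m}(\tilde S=V)\le|C|^{-j}$. Each such entry $u$ was not replaced, so $\rho_u>\theta s$. This implies both $w(u)\ge1/|C|$ and, by (\ref{eqn_move}), $\kappa(V)\le4\,\OPT\,w(u)$. Use the second inequality for one of these entries and the first for the other $j-1$:
\begin{align}\notag
|C|\;\PR_{S\sim C^m}(\tilde S=V)\;\kappa(V)\le4\,\OPT\,w(V).
\end{align}
By (\ref{eqn_event1}), $[\![m\,\zeta^+(\tilde S)\kappa(\tilde S)]\!]\le4mK\theta\,\OPT\lesssim\cost(\cP)/k$.

Adding the four bounds and summing over the levels,
\begin{align}\notag
\sum_m[\![\,|\hat\Delta-\Delta|\,]\!]\lesssim\cost(\cP)\,\frac{\log q}{\sqrt q}\times
\begin{cases}M^{1/4},&\alpha\le1,\\ \log M,&\alpha>1.\end{cases}
\end{align}
Here $M=O(\epsilon^{-2})$ in the first case and $M=O(\epsilon^{-1})$ in the second. By the choice of $q$, the sum is at most $\frac\epsilon2\cost(\cP)$. Lemma \ref{lem_telescope} contributes at most another $\frac\epsilon2\cost(\cP)$.

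\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

We draw $\mathbf A$ at random, independently of $\mathbf R$, from a law that depends on a secret $J$. Two standard facts about the mutual information $I$ between $J$ and the observations will be used.
\begin{enumerate}
\item[(I1)] {\em Fano's inequality.} Suppose every fixed guess about $J$ succeeds with probability at most $\pi\le1/2$, while some procedure succeeds with probability at least $0.6$. Then $I$ is at least the Kullback--Leibler divergence of Bernoulli$(0.6)$ from Bernoulli$(\pi)$, which is $\Omega(\log(1/\pi))$.
\item[(I2)] Suppose we observe side information that is independent of $J$ and includes a matrix $R$, together with $R^{\mathrm T}(\mu+\tau\xi)$. Here $\mu$ is determined by $J$ and the side information, and $\xi$ is an independent standard normal vector. Comparing with $\mu=0$ gives $I\le\E\|P\mu\|_2^2/(2\tau^2)$, where $P$ is the orthogonal projection onto the column span of $R$.
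\end{enumerate}

\subsection{The Case $1<\alpha\le2$}

Let $v_1,\dots,v_K,\xi$ be independent standard normal vectors in $\mathbb R^D$, let $J$ be uniform in $\{1,\dots,K\}$, and let $s=8\epsilon$. The data are $N$ copies of each $v_g$ and one point $y=sv_J+\xi$.

The coordinates of $y-v_g$ have variance $2-2s+s^2$ if $g=J$, and $2+s^2$ otherwise. The ratio is at least $1+s$. So for large $D$, with probability at least $0.95$, all distances between distinct locations are $\Theta(D)$, and $d(y,v_g)\ge(1+2\epsilon)\,d(y,v_J)$ for all $g\ne J$.

A $(1+\epsilon)$-optimal partition costs at most $(1+\epsilon)d(y,v_J)=O(D)$. Hence every $v_g$ is within distance $O(D/N)$ of one of its centers. For large $N$ these centers are distinct, so they are all of the centers. Then all but $O(1)$ copies of each $v_g$ are served by the center near $v_g$, and $y$ must be served by the center near $v_J$. So the partition reveals $J$, with probability at least $2/3-0.05>0.6$.

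Take $\mathbf R$ and all $v_g$ as side information. By (I1) and (I2), $\log K\lesssim s^2k/2$.

\subsection{The Case $0<\alpha\le1$}

\subsubsection{The Data.}
Let $t$ be the largest odd integer not exceeding $1/(400\epsilon)$. We may assume that $t$ is large, and at least $200$. Put $m=t^2$, $T=100t$, $W=m+T$. Choose $\tau>0$ so that $\nu:=\E|\tau\xi|^\alpha=10^{-5}$ for $\xi\sim N(0,1)$.

There are $Km$ {\em free} points and $K$ {\em teams}. Team $g$ consists of $m$ {\em anchors} and $T$ identical copies of a {\em leader} $y_g$. So $n=2Km+KT\le2.5Km$. The secret $J$ is a uniformly random labeling of the free points by $1,\dots,K$, with each label used $m$ times.

Given $J$, the columns of $\mathbf A$ are i.i.d. Each has one of $K+2$ types, where $\pi_0$ is chosen so that the probabilities sum to $1$.
\begin{itemize}
\item {\em Vote} (probability $\pi_0$). Free points and anchors receive independent random signs. Leader $g$ receives $s_g+\tau\xi_g$, where $s_g$ is the majority sign among the free points labeled $g$, and the $\xi_g$ are independent $N(0,1)$.
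\item {\em Tag} (probability $\pi_0/100$). Each free point and each team receives an independent random sign. All members of a team share its sign.
\item {\em Noise $g$} (probability $t\pi_0$, for each $g$). Leader $g$ receives $\tau\xi_g$, and all other points receive $0$.
\end{itemize}

\subsubsection{The Limiting Cost.}
For a cluster $C$, let $z^C_g$ be its number of copies of $y_g$, let $w_g^C$ be its number of members of team $g$, and let $f_g^C$ be its number of free points labeled $g$.

Since $|x-x'|^\alpha$ is a metric, a column that takes two values on $C$ is optimally centered at the more frequent one. Thus a column of signs with sum $\Sigma$ over $C$ costs $a(|C|-|\Sigma|)$, where $a=2^{\alpha-1}\in(1/2,1]$. A noise column costs $\min\{z_g^C,|C|-z_g^C\}\,|\tau\xi_g|^\alpha$. Deleting the normal terms from a vote column changes the expected cost of any partition by at most $KT\nu=0.001Kt$.

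Let $V$ be the sum over the clusters of $\E|\Sigma|$ for a vote column without its normal terms. Let $G$ be the same sum for a tag column, and let $Z=\sum_{C,g}(2z_g^C-|C|)_+$. By the law of large numbers, as $D\to\infty$, $\cost(\cP)/(\pi_0D)$ converges to
\begin{align}\label{eqn_F}
F(\cP)=a(n-V)+\frac a{100}(n-G)+t\nu(KT-Z)+\vartheta,\qquad|\vartheta|\le0.001Kt .
\end{align}

Let $\varrho$ be the correlation of $s_g$ with the sign of one free point labeled $g$. Then $\varrho m$ is the mean absolute value of a sum of $m$ signs, so $\varrho m\ge t/2$ by Khintchine's inequality. The planted partition $\cP_0$ joins team $g$ with the free points labeled $g$. Correlating $\Sigma$ with $s_g$, or with the team's sign, gives
\begin{align}\notag
V_0\ge KT+\varrho Km,\qquad G_0\ge KW .
\end{align}
Also $Z_0=0$ and $F(\cP_0)\le3Km$, so $\epsilon F(\cP_0)\le0.0075Kt$. There are finitely many partitions and secrets. Hence for large $D$, with probability at least $0.6$, the procedure returns $\cP$ with
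\begin{align}\label{eqn_near}
F(\cP)\le F(\cP_0)+0.01Kt .
\end{align}

\subsubsection{Isolating a Leader Does Not Pay.}
Call a cluster small if $|C|<2T$, and let $\cP$ have $j$ small clusters. Only these contribute to $Z$, each for at most one $g$. So $Z\le jT$ and $t\nu Z\le0.001jm$.

Every cluster has $\|w^C\|_2\le\sqrt{W\|w^C\|_1}\le\frac12\|w^C\|_1+\frac W2$, and a small one has $\|w^C\|_2\le\frac12\|w^C\|_1+T$. Since $W/2-T\ge m/4$ and there are at most $K$ clusters,
\begin{align}\notag
G\le\sum_C\Big(\|w^C\|_2+\sqrt{\|f^C\|_1}\Big)\le KW-\frac{jm}4+Kt .
\end{align}
As $a/400>0.001$, we get $\frac a{100}(G-G_0)+t\nu Z\le\frac a{100}Kt$. Then (\ref{eqn_F}) and (\ref{eqn_near}) give
\begin{align}\label{eqn_V}
V\ge V_0-0.04Kt\ge KT+\varrho Km-0.04Kt\ge KT .
\end{align}

\subsubsection{A Good Partition Reveals Most Labels.}
Let $g(C)$ maximize $z_g^C$, and guess the label $g(C)$ for every free point of $C$. Let $n_C$ count the free points and anchors of $C$, so that $\sum_Cn_C=2Km$.

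For a vote column,
$\E|\Sigma|\le\|z^C\|_2+\sqrt{n_C}\le\frac12(\|z^C\|_1+\|z^C\|_\infty)+\sqrt{n_C}$.
Summing over $C$ and using $V\ge KT=\sum_C\|z^C\|_1$,
\begin{align}\label{eqn_stray}
\sum_C\sum_{g\ne g(C)}z_g^C\le2\sqrt2\,Kt\le0.03KT .
\end{align}
Next, $\E|\Sigma|\le T/2+\E\Sigma^2/(2T)$, and $\E\Sigma^2=n_C+\|z^C\|_2^2+2\varrho\sum_gz_g^Cf_g^C$. Since $\sum_C\|z^C\|_2^2\le KT^2$,
\begin{align}\notag
V\le KT+0.01Kt+\varrho\sum_{C,g}\frac{z_g^C}T\,f_g^C .
\end{align}
By (\ref{eqn_V}) and $t\le2\varrho m$, the last sum is at least $0.9Km$. By (\ref{eqn_stray}) and $f_g^C\le m$, its terms with $g\neq g(C)$ total at most $0.03Km$. Hence at least $0.87Km$ labels are guessed correctly.

\subsubsection{Counting Information.}
If the labels were independent and uniform, a fixed guess would be this accurate with probability $\exp(-\Omega(Km\log K))$, by the Chernoff bound. Independent labels are balanced with probability $(Km)!/(m!^KK^{Km})\ge(3\sqrt m)^{-K}$. So for large $m$ the same bound holds for $J$, and (I1) gives $I=\Omega(Km\log K)$.

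As side information, reveal $\mathbf R$, the column types, the teams' signs, and all free points and anchors. This is independent of $J$. Let $D_g$ be the set of columns of type vote or noise $g$. What remains of the sketch is, for each $g$, a linear image of rank at most $k$ of $\mu_g+\tau\xi^{(g)}\in\mathbb R^{D_g}$. Here the $\xi^{(g)}$ are independent standard normal vectors, and $\mu_g$ equals $s_g$ on the vote columns and $0$ elsewhere.

The corresponding projection $P_g$ depends only on $\mathbf R$ and $D_g$. Given these and $J$, the entries of $\mu_g$ are independent, with mean $0$ and variance $1/(t+1)$. So $\E\|P_g\mu_g\|_2^2\le k/(t+1)$. Applying (I2) to the direct sum over $g$,
\begin{align}\notag
Km\log K\lesssim I\le\frac{Kk}{2\tau^2(t+1)} .
\end{align}
Since $\tau$ depends only on $\alpha$, we conclude that $k=\Omega(t^3\log K)=\Omega(\epsilon^{-3}\log K)$.

\end{document}
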